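# Saving Ω(ln ln ln r) over the harmonic bound for Minimum labeled spanning trees with color classes of size at most r

Claude

*Autonomous unpublished manuscript*

**Un gain d'ordre ln ln ln r sur la borne harmonique pour l'arbre couvrant avec un minimum de couleurs**

**Résumé**

On veut relier les sommets d'un graphe avec le moins de couleurs possible, aucune couleur ne portant plus de $r$ arêtes. Pour tout $r$ fixé assez grand, nous donnons un algorithme probabiliste polynomial de rapport moyen au plus $\ln r-\frac1{100}\ln\ln\ln r$. Le résultat s'étend à la génération d'un espace vectoriel, sur un corps fini fixé, par des sous-espaces de dimension au plus $r$.

**Mots-clés :** Arbre couvrant ; Approximation ; Couverture sous-modulaire ; Arrondi aléatoire.

**Abstract**

We want to connect the vertices of a graph with as few colors as possible, when no color is carried by more than $r$ edges. For every sufficiently large fixed $r$, we give a randomized polynomial-time algorithm with expected ratio at most $\ln r-\frac1{100}\ln\ln\ln r$. The result extends to spanning a vector space over a fixed finite field with a minimum number of given subspaces of dimension at most $r$. For this extension, we show that Wolsey's linear relaxation has integrality gap $H_r$, already over $\mathbb F_2$.

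**Keywords:** Spanning tree; Approximation; Submodular cover; Randomized rounding.

## 1 Introduction

Let $G$ be a connected graph with colored edges. The *Minimum Labeled Spanning Tree* problem asks for a smallest set of colors whose edges connect all the vertices. We write $MinLST_r$ for the case where no color is carried by more than $r$ edges. In the list version $MinListLST_r$, each edge takes its color from a list, and no color belongs to more than $r$ lists.

Chang and Leu [4] introduced the problem and proved it **NP-hard**. Krumke and Wirth [12] and Wan *et al.* [17] obtained logarithmic ratios. Monnot [13] studied $MinLST_r$, proving that local search achieves $(r+1)/2$ and that the problem is **APX-complete** for $r\ge3$. Brüggemann *et al.* [2] showed that larger exchanges bring this ratio only to about $r/2$. The greedy algorithm achieves the harmonic number $H_r$ (Wolsey [18], Xiong *et al.* [19]), and Hassin *et al.* [11] improved this to $H_r-1/6$.

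The problem contains set cover with sets of size at most $r$. For that case, Duh and Fürer [5] obtained $H_r-1/2$, and Fürer and Yu [7] obtained about $H_r-0.6402$ for large $r$. Trevisan [16] ruled out $\ln r-O(\ln\ln r)$ unless **P=NP**, and Gupta *et al.* [9] asked where the truth lies between these bounds. All these algorithms save only a constant over $H_r$.

We first prove that a term of order $\ln\ln\ln r$ can be saved for $MinLST_r$, and more generally for spanning problems over finite fields. Section 2 reduces the problem to a direct sum of small spaces, and Section 3 treats such sums. Finally, Section 4 shows that this saving cannot be obtained relative to Wolsey's relaxation, and records the hardness bound that follows from [16].

Several tools are borrowed. We use the ellipsoid method in the round-or-cut manner of Carr *et al.* [3]. The principle that small codegrees yield economical covers goes back to Frankl and Rödl [6]. Comparing a conditioned sample with an unconditioned one is the coupling idea of the Stein–Chen method [1]. The reweighting in Lemma 3.4 is a form of matrix scaling [14].

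## 2 Approximation results

Fix a finite field $\mathbb F$. An instance of $MinSpan_r$ consists of a space $V$ of dimension $n$ over $\mathbb F$ and subspaces $V_1,\dots,V_q$ of dimension at most $r$, given by bases, whose sum is $V$. The indices are called *colors*. A *solution* is a set $A$ of colors such that $V(A):=\sum_{c\in A}V_c$ equals $V$, and we minimize $|A|$.

**Theorem 2.1** *For every finite field $\mathbb F$ and every fixed $r$ that is large enough in terms of $\mathbb F$, a randomized polynomial-time algorithm finds a solution of $MinSpan_r$ of expected size at most $(\ln r-\frac1{100}\ln\ln\ln r)$ times the optimum.*

For subspaces $U,Z$, put $d(U|Z)=\dim(U+Z)-\dim Z$. For $x\in\mathbb R^q_{\ge0}$, put $x(A)=\sum_{c\in A}x_c$ and $|x|=\sum_cx_c$. Give each color $c$ an independent exponential clock of rate $x_c$, and let $R_t(x)$ be the set of colors whose clocks have rung by time $t$. Then $\mathbb E|R_t(x)|\le t|x|$, and the union of independent copies of $R_s(x)$ and $R_t(x)$ is distributed as $R_{s+t}(x)$. For any set function $F$,

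$$\frac{d}{dt}\mathbb EF(R_t)=\sum_cx_c\,\mathbb E[F(R_t+c)-F(R_t)].\tag{2.1}$$

A *block instance* is a finite family of finite-dimensional spaces $E_b$ over $\mathbb F$, with a subspace $U_{cb}\subseteq E_b$ for each color $c$. Each block $b$ must have an *owner*, that is, a color $c$ with $U_{cb}=E_b$. Put $h_b(A)=d(E_b|\sum_{c\in A}U_{cb})$ and $h=\sum_bh_b$. A vector $x\ge0$ is a *fractional solution* if

$$\sum_cx_c\,d(U_{cb}|Y)\ge d(E_b|Y)\quad\text{for all $b$ and all subspaces }Y\subseteq E_b.\tag{2.2}$$

The greedy algorithm repeatedly adds a color that decreases $h$ the most.

**Proposition 2.2** *Let the integer $m$ be large enough in terms of $\mathbb F$, and let $T=\lceil\exp(m^{94})\rceil$. Let $x$ be a fractional solution of a block instance. Suppose that $|x|\le\tau$, $t\ge T$ and $h(\emptyset)\le me^t\tau$. Then the greedy algorithm, started from $R_t(x)$, reaches $h=0$ after at most $2\tau$ additions in expectation.*

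The usual analysis would give about $\tau\ln m$ additions. We prove the proposition in Section 3, and now reduce $MinSpan_r$ to it. In the rest of this section, $O$ is an optimal solution and $\tau=|O|$. Thus $n\le r\tau$.

**Lemma 2.3** *Let $P$ be a convex set that has a polynomial separation routine and contains every $x\ge\mathbf 1_O$. Let $Y(x)$ be a subspace of $V$ computable from $x$ in polynomial time. Given $\tau$, we can find in randomized polynomial time a vector $x\in P$ with $x\ge0$ and $|x|\le(1+1/r)\tau$ which, except with probability $1/n$, satisfies*

$$\mathbb E\,d\big(V\,|\,Y(x)+V(R_t(x))\big)\le e^{-t}d(V|Y(x))+1\quad\text{for all }t\ge0.$$

**Proof:** For every subspace $Z$, each $x\ge\mathbf 1_O$ satisfies

$$\sum_cx_c\,d(V_c|Z)\ge d(V|Z).\tag{2.3}$$

Run the ellipsoid method [8], starting from a ball that contains $[0,2]^q$. At a center $x$, first test that $x\in P$, $x\ge0$ and $|x|\le(1+1/r)\tau$. Then draw independent copies of the chain $(R_t(x))_{t\ge0}$, which has at most $q+1$ distinct members, and test (2.3) for all $Z=Y(x)+V(R_t(x))$. Cut along any violated inequality.

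Every cut is valid on the cube $\mathbf 1_O+[0,1/(rq)]^q$. Hence some center passes all tests within a polynomial number $k$ of iterations. Use $\lceil n\ln(kn)\rceil$ chains per iteration. Then, except with probability $1/n$, a random chain for the accepted center contains a violation with probability at most $1/n$. In that case, by (2.1), the expectation $H(t)$ in the statement satisfies $H'\le-H+1$. $\square$

The next lemma is the place where linearity is essential. It says that, after a long random sample, a typical color is almost spanned by its intersections with the individual colors of $O$. For a subspace $Z$, let a bar denote the image in $V/Z$, and put

$$\iota_c(Z)=\dim\bar V_c-\dim\sum_{o\in O}(\bar V_o\cap\bar V_c).$$

**Lemma 2.4** *Let $Q$ be a fixed set of colors, $R=R_t(x)$ and $Z=V(Q\cup R)$. Then*

$$t\sum_cx_c\,\mathbb E\,\iota_c(Z)\le\sum_{o\in O}\mathbb E\,d(V_o|Z).$$

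**Proof:** Let $W=\sum_{o\in O}(V_o\cap Z)$. Since $O$ spans $V$, we have $d(V|W)\le\sum_od(V_o|Z)$.

Put $Z_c=V(Q\cup(R-c))$. For $c\in R$, the image of $V_o\cap Z$ in $V/Z_c$ is the intersection of the images of $V_o$ and $V_c$. Therefore $\iota_c(Z_c)=d(V_c|Z_c+W)$. If we add the colors of $R$ one at a time to $V(Q)+W$, color $c$ raises the dimension by at least this amount. Thus

$$\sum_{c\in R}\iota_c(Z_c)\le d(V|W)\le\sum_od(V_o|Z).$$

Finally, $Z_c$ is independent of the event $c\in R$, and $\iota_c(Z)=0$ on this event. So the left side has expectation $\sum_c(e^{tx_c}-1)\,\mathbb E\iota_c(Z)$, and $e^{tx_c}-1\ge tx_c$. $\square$

These intersections let us build a block instance without knowing $O$. For a subspace $Z$ and a color $b$, define

$$\mathrm{def}_b(x)=\max_{Y\subseteq\bar V_b}\Big[d(\bar V_b|Y)-\sum_cx_c\,d(\bar V_c\cap\bar V_b|Y)\Big].$$

This convex function is a maximum over a number of subspaces bounded in terms of $r$ and $\mathbb F$. If $x\ge\mathbf 1_O$, then $\mathrm{def}_b(x)\le\iota_b(Z)$.

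**Lemma 2.5** *Given $Z$, a set $S$ of colors, a vector $x\ge0$ and $T\ge2$, we can compute in polynomial time a subspace $Y(x)\supseteq Z$ and a block instance such that:*

1. *$h(\emptyset)\le d(V|Z)$, and $\frac T{T-1}x$ is a fractional solution;*
2. *if $h(A)=0$, then $Y(x)\subseteq Z+V(A)$;*
3. *$d(V|Y(x))\le d(V|Z+V(S))+T\sum_{b\in S}\mathrm{def}_b(x)$.*

**Proof:** For $b\in S$, let $Y_b\subseteq\bar V_b$ maximize

$$(1-1/T)\,d(\bar V_b|Y)-\sum_cx_c\,d(\bar V_c\cap\bar V_b|Y).$$

The maximum is nonnegative, so $d(\bar V_b|Y_b)\le T\,\mathrm{def}_b(x)$. Taking $Y(x)$ to be the preimage of $\sum_bY_b$ gives item 3.

For $Y\subseteq Y_b$ and any subspace $U$, we have $d(U|Y)-d(U|Y_b)=d(U\cap Y_b|Y)$. Comparing $Y$ with the maximizer therefore gives

$$\sum_cx_c\,d(\bar V_c\cap Y_b|Y)\ge(1-1/T)\,d(Y_b|Y).\tag{2.4}$$

Order $S$. Let $E_b=Y_b/(Y_b\cap\sum_{b'<b}Y_{b'})$, and let $U_{cb}$ be the image of $\bar V_c\cap Y_b$ in $E_b$. Color $b$ owns block $b$, and $h(\emptyset)=\dim\sum_bY_b$. Item 1 now follows from (2.4). If $h(A)=0$, induction on $b$ shows that the image of $V(A)$ contains every $Y_b$, which is item 2. $\square$

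We use the parameters

$$m=\lfloor(\ln\ln r)^{1/95}\rfloor,\qquad T=\lceil\exp(m^{94})\rceil,\qquad D=me^T,\qquad t_1=\ln(r/D).$$

Since $T\le(\ln r)^{1/m}+1$, we have $t_1\ge2Tm\ln m$ for large $r$.

**[SAMPLE-AND-SPLIT]**

*Input:* An instance of $MinSpan_r$ and the value $\tau$;

*Output:* A solution;

1. Obtain $x$ from Lemma 2.3, with $P=\mathbb R^q$ and $Y(\cdot)=0$.
2. Start with $Q=\emptyset$. While the estimated value of $\mathbb E\,d(V_c|V(Q\cup R_{t_1}(x)))$ is at least $D+1$ for some $c$, add $c$ to $Q$.
3. Draw $A_1=R_{t_1}(x)$ and $S=R_{\ln m}(x)$ independently. Put $Z=V(Q\cup A_1)$ and $t_2=\ln\big(e^T+d(V|Z)/(m\tau)\big)$.
4. For $I=0,\dots,rq$ do:
   - Obtain $x'$ from Lemma 2.3, with $P=\{x':\sum_{b\in S}\mathrm{def}_b(x')\le I\}$ and the map $Y(\cdot)$ of Lemma 2.5.
   - Draw $A_2=R_{t_2}(\frac T{T-1}x')$, and complete it greedily in the block instance of $x'$.
   - Add $Q\cup A_1$. Then add colors that increase the dimension until $V$ is spanned, and delete redundant colors.
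5. Return the smallest solution found.

We run this for every $\tau\le q$, and abandon any call of Lemma 2.3 that exceeds its iteration bound. The running time is polynomial for fixed $r$ and $\mathbb F$. As usual, we ignore the exponentially small error due to sampling with finite precision.

**Proof of Theorem 2.1:** Consider the correct $\tau$ and the iteration with $I=\sum_{b\in S}\iota_b(Z)$, for which Lemma 2.3 applies.

By Hoeffding's inequality and a union bound over all pairs $(c,Q)$, polynomially many samples make every estimate in step 2 correct within $1$, except with probability $1/n$. A solution without redundant colors has at most $n$ colors. So the failure events of step 2 and of the two calls of Lemma 2.3 add at most $3\le3\tau$ to the expected size. We now bound the other contributions.

*Steps 1 to 3.* We have $\mathbb E|A_1|\le(t_1+1)\tau$ and $\mathbb E\,d(V|V(A_1))\le D\tau+1\le2D\tau$. Each addition to $Q$ lowers $\mathbb E\,d(V|V(Q\cup A_1))$ by at least $D$, so $|Q|\le2\tau$. When step 2 stops, $\mathbb E\,d(V_c|Z)\le2D$ for every $c$. Since $S$ is independent of $Z$, Lemma 2.4 yields

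$$\mathbb EI\le\frac{2D\tau\ln m}{t_1}\le\frac{e^T\tau}T.\tag{2.5}$$

*The block instance.* By Jensen's inequality, $\mathbb Et_2\le\ln(3e^T)\le T+2$. Hence $\mathbb E|A_2|\le(T+5)\tau$ for large $r$. Proposition 2.2 applies with $2\tau$ in place of $\tau$, so the greedy completion adds at most $4\tau$ colors in expectation.

*The last additions.* At this point the chosen colors span a space containing $Y(x')+V(A_2)$. The set $A_1\cup S$ is distributed as $R_{t_1+\ln m}(x)$, so $\mathbb E\,d(V|Z+V(S))\le e^T\tau+1$. Lemma 2.5 and (2.5) then give $\mathbb E\,d(V|Y(x'))\le2e^T\tau+1$. As $t_2\ge T$, Lemma 2.3 shows that at most $4\tau$ dimensions remain in expectation.

The total is at most $(t_1+T+19)\tau=(\ln r-\ln m+19)\tau$. For large $r$, this is at most $(\ln r-\frac1{100}\ln\ln\ln r)\tau$. $\square$

**Corollary 2.6** *For every sufficiently large fixed $r$, the problems $MinLST_r$ and $MinListLST_r$ have randomized polynomial-time algorithms with expected ratio at most $\ln r-\frac1{100}\ln\ln\ln r$.*

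**Proof:** Let $V$ be the space of binary vectors of even weight indexed by the vertices. Let $V_c$ be spanned by the incidence vectors of the edges that carry, or may take, color $c$. Then $V(A)=V$ exactly when the colors of $A$ connect the graph. $\square$

## 3 Results on block instances

This section proves Proposition 2.2. We write $R=R_t(x)$ and $M=m^5$.

A color $c$ is *active* on $b$ at $A$ if $h_b(A+c)<h_b(A)$. The set $N_b(A)$ of active colors shrinks as $A$ grows. By (2.1) and (2.2), the function $H(u)=\mathbb Eh(R_u(x))$ satisfies $H'\le-H$. Moreover, $\mathbb E\sum_bx(N_b(R_u(x)))$ is nonincreasing in $u$ and at most $-H'(u)$. Its value at $t$ is therefore at most $H(t-1)$. Hence

$$\mathbb Eh(R)\le m\tau,\qquad\mathbb E\sum_bx(N_b(R))\le3m\tau.\tag{3.1}$$

Each nonzero linear functional $f$ on a block $E_b$ defines a *cut* $C_f=\{c:f(U_{cb})\ne0\}$. Applying (2.2) to $\ker f$ gives $x(C_f)\ge1$. We say that $f$ is *alive* at $A$ if $A\cap C_f=\emptyset$. In this case $C_f\subseteq N_b(A)$. Block $b$ has fewer than $|\mathbb F|^{h_b(A)}$ alive functionals.

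A *packing* at $A$ is a vector $y\ge0$ supported on the alive functionals, with $\sum_{f:\,c\in C_f}y_f\le1$ for every color $c$. An owner lies in every cut of its block, so each block has total weight at most $1$. Let $\pi(A)$ be the maximum total weight of a packing. Our goal is

$$\mathbb E\,\pi(R)\le\tau/m^3.\tag{3.2}$$

The plan is as follows. We reweight $x$ exponentially in favor of the colors that are loaded by a packing, while still covering the cuts of an independent sample. Forcing a block to remain unfinished changes few sampled colors, so it hardly changes the contribution of other blocks to the exponent. The block's own contribution then multiplies the weight of its cuts by a large factor. This is impossible if the packing is large.

We first show that the active sets of two suitably correlated samples have small overlaps. Call $c$ *heavy* at $A$ if it is active on at least $M$ blocks. Call $(c,b)$ *light* at $A$ if $c$ is not heavy, $c\in N_b(A)$ and $h_b(A)<M$. Say that $c$ is *$\eta$-tied* at $(A,A')$ if there are pairs $(c,b)$ light at $A$ and $(c,b')$ light at $A'$, possibly with $b=b'$, such that $x(N_b(A)\cap N_{b'}(A'))>\eta$.

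For $0\le s\le t$, an *$s$-pair* is $(R,R')=(R^0\cup R^1,R^0\cup R^2)$. Here the three sets are independent, $R^0$ is distributed as $R_{t-s}(x)$, and $R^1,R^2$ are distributed as $R_s(x)$.

**Lemma 3.1** *Let $\delta=\exp(-3m^{30})$. There is $s\in[1,t]$ such that, for $\eta=\delta/s$ and an $s$-pair,*

$$\sum_cx_c\Pr[c\text{ is $\eta$-tied}]\le\tau/m^{43}.$$

**Proof:** The *view* of $c$ at $A$ is the set of pairs $(b,N_b(A))$ with $(c,b)$ light. Put $\Phi_c(A)=M^2$ if $c$ is heavy. Otherwise put

$$\Phi_c(A)=\sum_{b:\,c\in N_b(A)}\min(h_b(A),M).$$

The function $\Phi_c$ is integer-valued, nonincreasing and at most $M^2$. Let $P_c(A)=\{e:\Phi_c(A+e)<\Phi_c(A)\}$. The definitions give two facts:

- If adding $e$ changes the view of $c$, then $e\in P_c(A)$.
- If $(c,b)$ is light, then $N_b(A)\subseteq P_c(A)$.

Let $\mathbb E_\sigma$ refer to a $\sigma$-pair. Applying (2.1) to its three independent sets gives, for any $F$,

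$$-\frac d{d\sigma}\mathbb E_\sigma F=\sum_ex_e\,\mathbb E_\sigma\big[F(R+e,R'+e)-F(R+e,R')-F(R,R'+e)+F(R,R')\big].\tag{3.3}$$

Put $J(\sigma)=\sum_cx_c\,\mathbb E_\sigma\,x(P_c(R)\cap P_c(R'))$. Taking $F(A,A')=\Phi_c(A)\Phi_c(A')$ in (3.3) and integrating yields $\int_0^tJ\le M^4\tau$.

For fixed $\eta$, let $\psi(\sigma)=\sum_cx_c\Pr_\sigma[c\text{ is $\eta$-tied}]$. The second fact gives $\psi\le J/\eta$. Being tied depends only on the two views. So, for its indicator, the bracket in (3.3) vanishes unless $e$ changes both views. By the first fact, $|\psi'|\le2J$.

On the interval $[s,s+1/\eta]$, the function $J/\eta$ is somewhere at most the integral of $J$ over that interval. Therefore

$$\psi(s)\le3\int_s^{s+1/\eta}J.$$

Take $s_i=(1+1/\delta)^i$ and $\eta_i=\delta/s_i$, so that $s_{i+1}=s_i+1/\eta_i$. The first $3m^{63}$ intervals $[s_i,s_{i+1}]$ lie in $[1,T]$. On one of them, the integral of $J$ is at most $M^4\tau/(3m^{63})=\tau/(3m^{43})$. $\square$

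Fix these values of $s$ and $\eta$. The next definitions are made for a given $R^0$, and $\Pr_0,\mathbb E_0$ are conditional on $R^0$.

A *state* is a pair $\ell=(b,W)$, where $W$ is a proper subspace of $E_b$. It *holds* at $A$ if $\sum_{c\in A}U_{cb}=W$. Let $p_\ell=\Pr_0[\ell\text{ holds at }R]$, and keep only the states with $p_\ell>0$. The active set of $\ell$ is $N_\ell=\{c:U_{cb}\not\subseteq W\}$. By (3.1), $\mathbb E\sum_\ell p_\ell\le m\tau$.

**Lemma 3.2** *Given $R^0$, each state $\ell$ has a coupling $(A,A_\ell)$ in which $A$ is distributed as $R$, and $A_\ell$ as $R$ conditioned on $\ell$. These couplings satisfy*

$$\mathbb E\sum_\ell p_\ell\,|A\triangle A_\ell|\le6sm\tau.$$

**Proof:** Given $R^0$, each color $e\notin R^0$ belongs to $R$ independently, with probability $q_e\le sx_e$. The state $\ell$ holds exactly when $R$ avoids $N_\ell$ and the colors of $R\setminus N_\ell$ span $W$. The second event is increasing and involves only colors outside $N_\ell$.

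By Harris' inequality [10], conditioning a product measure on an increasing event increases it stochastically. By Strassen's theorem [15], stochastic domination is realized by a monotone coupling. So we may arrange that $A\setminus N_\ell\subseteq A_\ell$.

A color $e\in N_\ell$ lies in $A\triangle A_\ell$ with probability $q_e$. For $e\notin N_\ell\cup R^0$,

$$p_\ell\Pr\nolimits_0[e\in A\triangle A_\ell]=\Pr\nolimits_0[e\in R,\ \ell\text{ holds at }R]-q_ep_\ell=q_e\Pr\nolimits_0[\ell\text{ holds at $R+e$ but not at }R].$$

Summed over the states of block $b$ with weights $p_\ell$, each of the two cases contributes at most $q_e\Pr_0[e\in N_b(R)]$. Now sum over $e$ and $b$, and use (3.1). $\square$

We next discard the incidences at which overlaps are frequent. Call $\ell=(b,W)$ *small* if $d(E_b|W)<M$ and $x(N_\ell)\le M$. For small $\ell$, let

$$L_\ell=\{c\in N_\ell:\Pr\nolimits_0[(c,b)\text{ is light at }R\mid\ell]\ge m^{-5}\}.$$

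For other states let $L_\ell=\emptyset$. A color has fewer than $M$ light pairs, so

$$\sum_{\ell:\,c\in L_\ell}p_\ell\le m^{10}\quad\text{for every }c.\tag{3.4}$$

Two sets of colors are *near* if their intersection has $x$-weight greater than $\eta$, and *far* otherwise. Let $\omega(c,C)$ be the sum of $p_\ell$ over the states with $c\in L_\ell$ and $N_\ell$ near $C$. Put $\kappa=m^{19}$ and

$$N'_\ell=\{c\in L_\ell:\omega(c,N_\ell)\le1/\kappa\},\qquad C'_f=\{c\in C_f:\omega(c,C_f)\le1/\kappa\}.$$

A functional $f$ on $E_b$ is *tested* at $\ell=(b,W)$ if $f(W)=0$ and $x(C_f\cap N'_\ell)\ge1/2$. In this case $C_f\subseteq N_\ell$. Consequently $C_f$ is near $N_\ell$, and $C_f\cap N'_\ell\subseteq C'_f$.

Let $y(A)$ be the unique packing at $A$ that maximizes $\sum_f(y_f-y_f^2/2)$. Since $y_f\le1$, its total weight is at least $\pi(A)/2$. Put $\xi=m^{-5}|\mathbb F|^{-M}$. Let $w_f(A)=(y_f(A)-\xi)^+$ if $x(C_f)\le M$, and $w_f(A)=0$ otherwise. Finally, let

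$$a_c(A)=\sum_{f:\,c\in C'_f}w_f(A)\in[0,1].$$

For two sets $A,A'$, the symbol $\Delta$ denotes the value at $A'$ minus the value at $A$.

**Lemma 3.3** *The following hold:*

1. *$\sum_f(\Delta w_f)^2\le4|A\triangle A'|$ and $\sum_cx_c(\Delta a_c)^2\le(8M/\xi)|A\triangle A'|$.*
2. *The expected sum of $w_f(R)$, over the functionals tested at a state that holds at $R$, is at least $\frac12\mathbb E\pi(R)-19\tau/m^4$.*

**Proof:** For item 1, first let $A\subseteq A'$. Setting to zero the coordinates of $y(A)$ whose cuts meet $A'\setminus A$ gives a packing at $A'$, and loses at most $|A'\setminus A|$ in the objective. Also, $y(A')$ is a packing at $A$. Strong concavity therefore gives $\frac12\|\Delta y\|_2^2\le|A'\setminus A|$. For general $A,A'$, pass through $A\cup A'$ to get $\|\Delta y\|_2^2\le4|A\triangle A'|$. The first bound follows because $|\Delta w_f|\le|\Delta y_f|$.

The sum defining $\Delta a_c$ has at most $2/\xi$ nonzero terms, and each of their cuts has $x$-weight at most $M$. The Cauchy–Schwarz inequality gives the second bound.

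For item 2, we bound the weight lost from $y(R)$. By (3.1), the expected number of unfinished blocks whose state is not small is at most $4\tau/m^4$. Each has weight at most $1$. Subtracting $\xi$ loses at most $m^{-5}$ per small state, hence at most $\tau/m^4$ in expectation.

An alive untested functional at a small state $\ell$ has $x(C_f\setminus N'_\ell)>1/2$. By the packing constraints, the total weight of these functionals is at most twice the sum of the following three quantities.

- The $x$-weight of the heavy colors. Its expectation is at most $3m\tau/M=3\tau/m^4$.
- The sum of $x_c$ over the light pairs $(c,b)$ for which $b$ is in a small state $\ell$ and $c\notin L_\ell$. Its expectation is at most $m^{-5}\cdot3m\tau=3\tau/m^4$.
- The sum of $x(L_\ell\setminus N'_\ell)$ over the states that hold.

To bound the third quantity, note that $c\in L_\ell$ implies $p_\ell\le m^5\Pr_0[\ell\text{ holds and $(c,b)$ is light}]$. Given $R^0$, the members of an $s$-pair are independent, and $c$ has fewer than $M$ light pairs in each. Hence

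$$\sum_\ell p_\ell\,x(L_\ell\setminus N'_\ell)\le\kappa\sum_cx_c\sum_{\ell:\,c\in L_\ell}p_\ell\,\omega(c,N_\ell)\le\kappa m^{10}M^2\sum_cx_c\Pr\nolimits_0[c\text{ is $\eta$-tied}].$$

By Lemma 3.1, the expectation is at most $\tau/m^4$. The total loss is thus at most $(4+1+14)\tau/m^4$. $\square$

We now construct the reweighting. Put $\beta=m^{15}$ and $K=\exp(m^{29})$. Consider variables $g_{\ell f}\ge0$, for $f$ tested at $\ell$, subject to $\sum_fg_{\ell f}\le\kappa$ for each $\ell$. Given $A$, define

$$\nu_c=\sum_{\ell,f:\ c\in C_f\cap N'_\ell}p_\ell\,g_{\ell f},\qquad z_c=x_c\exp\big(\beta a_c(A)+\nu_c-2\beta\big).$$

Let $g(A)$ be the unique minimizer of the strictly convex function

$$|z|+\sum_{\ell,f}p_\ell\Big(\frac{g_{\ell f}^2}{8\kappa}-\frac{g_{\ell f}}2\Big).$$

Let $\nu(A)$ and $z(A)$ be the corresponding vectors.

**Lemma 3.4** *For all $A$ and $A'$:*

1. *$z(A)\le Kx$ and $|z(A)|\le3\tau$.*
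2. *The states $\ell$ that have a tested $f$ with $z(A)(C_f\cap N'_\ell)<1/4$ have total $p$-weight at most $6\tau/m^4$.*
3. *$\sum_{\ell,f}p_\ell(\Delta g_{\ell f})^2\le\kappa K\beta^2\sum_cx_c(\Delta a_c)^2$.*

**Proof:** By (3.4), $\nu_c\le m^{29}$, so $z\le Kx$. The partial derivative of the objective with respect to $g_{\ell f}$ is

$$p_\ell\Big(z(C_f\cap N'_\ell)-\frac12+\frac{g_{\ell f}}{4\kappa}\Big).\tag{3.5}$$

At the minimizer, $g_{\ell f}>0$ therefore implies $z(C_f\cap N'_\ell)\le1/2$. Since $f$ is tested, we obtain

$$\sum_cz_c\nu_c\le\frac12\sum_{\ell,f}p_\ell g_{\ell f}\le\sum_cx_c\nu_c.\tag{3.6}$$

If $z_c>x_c$ then $\nu_c>\beta$, and if $z_c<x_c$ then $\nu_c<2\beta$. So (3.6) gives $\beta\sum_c(z_c-x_c)^+\le2\beta|x|$, which proves item 1.

Since $u\le e^u$, we have $\sum_cx_c\nu_c\le|z|+2\beta\tau\le3\beta\tau$. By (3.6), the states with $\sum_fg_{\ell f}=\kappa$ have total $p$-weight at most $6\beta\tau/\kappa=6\tau/m^4$. At every other state, (3.5) is nonnegative for all tested $f$. This proves item 2.

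Adding the first-order optimality inequalities for $A$ and $A'$ gives

$$\sum_c\Delta z_c\,\Delta\nu_c+\frac1{4\kappa}\sum_{\ell,f}p_\ell(\Delta g_{\ell f})^2\le0.$$

By the mean value theorem, $\Delta z_c=\zeta_c(\beta\Delta a_c+\Delta\nu_c)$ with $0\le\zeta_c\le Kx_c$. Item 3 follows from $(\beta\Delta a_c+\Delta\nu_c)\Delta\nu_c\ge-\beta^2(\Delta a_c)^2/4$. $\square$

**Proof of Proposition 2.2:** Suppose that (3.2) is false. Use the couplings of Lemma 3.2, and let $\Delta$ refer to the pair $(A,A_\ell)$. Define a measure $\mu$ on the tuples $(R^0,\ell,A,A_\ell,c)$ by

$$\int F\,d\mu=\mathbb E\sum_\ell p_\ell\sum_{c\in N'_\ell}z_c(A)\,F.$$

Given $R^0$, the law of $A$ does not depend on $\ell$. So (3.4) and Lemma 3.4 show that $\mu$ has total mass at most $3m^{10}\tau$. Let

$$v=\sum_{f\text{ tested at }\ell,\ c\in C_f}w_f(A_\ell)\in[0,1].$$

By the second items of Lemmas 3.3 and 3.4, for large $m$,

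$$\int v\,d\mu\ge\frac14\Big(\frac\tau{2m^3}-\frac{19\tau}{m^4}-\frac{6\tau}{m^4}\Big)\ge\frac{4\tau}{m^4}.$$

With $\theta=m^{-14}$, it follows that

$$\mu(v\ge\theta)\ge\tau/m^4.\tag{3.7}$$

We compare the exponents in $z_c(A_\ell)$ and $z_c(A)$ by means of three error terms:

$$e_1=\sum_{\substack{f:\ c\in C'_f\\ C_f\text{ near }N_\ell}}w_f(A),\qquad e_2=\sum_{\substack{f:\ c\in C_f,\ w_f(A)>0\\ C_f\text{ far from }N_\ell}}|\Delta w_f|,\qquad e_3=\sum_{\substack{\ell':\ c\in N'_{\ell'}\\ N_{\ell'}\text{ far from }N_\ell}}p_{\ell'}\sum_f|\Delta g_{\ell'f}|.$$

The functionals counted in $v$ have cuts near $N_\ell$ and satisfy $c\in C'_f$. Hence $\Delta a_c\ge v-e_1-e_2$. The states $\ell'$ with $N_{\ell'}$ near $N_\ell$ contribute at most $\kappa\,\omega(c,N_\ell)\le1$ to $\nu_c(A)$. Hence $\Delta\nu_c\ge-1-e_3$. Together, these give

$$z_c(A_\ell)\ge z_c(A)\exp\big(\beta(v-e_1)-(\beta e_2+e_3)-1\big).\tag{3.8}$$

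To bound $e_1$, sum over $\ell$ first. The definition of $C'_f$ yields

$$\int e_1\,d\mu\le\frac1\kappa\,\mathbb E\sum_cz_c(A)a_c(A)\le\frac{3\tau}\kappa,\qquad\text{so}\qquad\mu(e_1>\theta/4)\le\frac{12\tau}{m^5}.\tag{3.9}$$

To bound $e_2$ and $e_3$, fix a small state $\ell$. Each color lies in at most $1/\xi$ cuts with $w_f(A)>0$. Thus the overlaps $x(C_f\cap N_\ell)$ that occur in $e_2$ sum to at most $M/\xi$, and each is at most $\eta$. By the Cauchy–Schwarz inequality,

$$\sum_{c\in N'_\ell}x_ce_2\le(\eta M/\xi)^{1/2}\Big(\sum_f(\Delta w_f)^2\Big)^{1/2}.$$

Similarly, (3.4) gives $\sum_{\ell'}p_{\ell'}\,x(N'_\ell\cap N'_{\ell'})\le Mm^{10}$, and each state has at most $|\mathbb F|^M$ tested functionals. Therefore

$$\sum_{c\in N'_\ell}x_ce_3\le\big(\eta Mm^{10}|\mathbb F|^M\big)^{1/2}\Big(\sum_{\ell',f}p_{\ell'}(\Delta g_{\ell'f})^2\Big)^{1/2}.$$

Combining these bounds with $z\le Kx$, item 1 of Lemma 3.3 and item 3 of Lemma 3.4, we get for large $m$

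$$\sum_{c\in N'_\ell}z_c(A)(\beta e_2+e_3)\le\exp(m^{30})\,\big(\eta\,|A\triangle A_\ell|\big)^{1/2}.$$

Now apply the Cauchy–Schwarz inequality over $\ell$, Lemma 3.2, and $\eta s=\exp(-3m^{30})$:

$$\int(\beta e_2+e_3)\,d\mu\le\exp(m^{30})\,(m\tau)^{1/2}(6\eta sm\tau)^{1/2}\le\frac\tau{m^5}.\tag{3.10}$$

By (3.7), (3.9) and (3.10), there is a set of $\mu$-mass at least $\tau/(2m^4)$ on which $v\ge\theta$, $e_1\le\theta/4$ and $\beta e_2+e_3\le1$. As $\beta\theta=m$, the exponent in (3.8) is at least $3m/4-2$ on this set. Since $A_\ell$ is distributed as $R$ conditioned on $\ell$,

$$3\tau\ge\mathbb E\sum_cz_c(R)a_c(R)\ge\mathbb E\sum_\ell p_\ell\sum_{c\in N'_\ell}z_c(A_\ell)\,v\ge\frac{e^{3m/4-2}}{2m^{18}}\,\tau.$$

This is false for large $m$, which proves (3.2).

It remains to analyze the greedy algorithm. Fix $R$. By linear programming duality, some $x^*\ge0$ with $|x^*|=\pi(R)$ gives weight at least $1$ to every alive cut. Add colors to $R$ according to clocks of rates $x^*$. While $h_b>0$, it decreases at rate at least $1$, so it reaches $0$ in expected time at most $h_b(R)$. Stop at time $m^2$ and add the owners of the unfinished blocks. By Markov's inequality, the size $k$ of a smallest completion of $R$ satisfies

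$$k\le m^2\pi(R)+h(R)/m^2.$$

Thus $\mathbb Ek\le2\tau/m$. If $k>0$, each greedy step multiplies $h$ by at most $1-1/k$. After $\lceil k\ln m\rceil$ steps, at most $h(R)/m$ further steps are needed. The expected total is at most $2\tau(1+\ln m)/m+\tau\le2\tau$. $\square$

## 4 Inapproximation results

Wolsey's relaxation minimizes $|x|$ over $x\ge0$, subject to (2.3) for all subspaces of the form $Z=V(A)$. Its integrality gap is at most $H_r$ [18]. We show that this is tight, so Theorem 2.1 cannot be proved by comparison with this relaxation.

**Proposition 4.1** *For all $r\ge1$ and $\varepsilon>0$, some instance of $MinSpan_r$ over $\mathbb F_2$ has integrality gap at least $H_r/(1+\varepsilon)$ for Wolsey's relaxation.*

**Proof:** Let $\tau$ be a large multiple of $r!$. Put $n_j=\tau\sum_{i=j}^r1/i$, with $n_{r+1}=0$. Let $q=\lceil\tau^{3/2}\rceil$ and $\gamma=\lceil2\sqrt q\rceil=o(\tau)$. Take $V=\bigoplus_{j=1}^r\mathbb F_2^{n_j}$, and let each $V_c$ be spanned by one uniformly random vector from each summand. With high probability, every summand $j$ has two properties.

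- Any $k$ of its vectors have rank at least $\min(k,n_j)-\gamma$. Indeed, for $k\le n_j$, they have $\gamma$ independent linear relations with probability at most $4\cdot2^{\gamma(k-\gamma)}2^{-\gamma n_j}\le4\cdot2^{-\gamma^2}$, and there are only $2^q$ sets of colors.
- Every hyperplane misses at least $q/3$ of its vectors. This follows from Hoeffding's inequality and a union bound.

Fix such an instance. The first summand forces at least $n_1=H_r\tau$ colors. We show that $x_c=(1+\varepsilon)\tau/q$ is feasible.

Given $A$, let $i$ be the largest index of a summand in which $V(A)$ has codimension greater than $\gamma$. If there is none, the right side of (2.3) is at most $r\gamma$, while the left side is at least $\tau/3$ unless $V(A)=V$.

Otherwise $n_{i+1}-\gamma\le|A|<n_i$. Each summand $j\le i$ then has codimension greater than $\gamma$, so $V(A)$ contains fewer than $n_j$ of its vectors. The left side of (2.3) is therefore at least $(1+\varepsilon-o(1))\,i\tau$. The right side is at most

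$$\sum_{j\le i}(n_j-n_{i+1})+2r\gamma=i\tau+o(\tau).\qquad\square$$

On the other hand, the saving cannot exceed order $\ln\ln r$. This is a routine consequence of Trevisan's theorem [16]: for some constant $C$ and all large $r$, set cover with sets of size at most $r$ is **NP-hard** to approximate within $\ln r-C\ln\ln r$.

**Proposition 4.2** *For all large $r$, it is **NP-hard** to approximate $MinLST_r$ within $\ln r-C\ln\ln r-1$, even on simple graphs.*

**Proof:** Take $rq$ disjoint copies of a set cover instance with $q$ sets and optimum $k$. Create a vertex for each element of each copy. Add a path $\rho_1,\dots,\rho_q$ whose edges have distinct new colors. For the $i$-th set of each copy, join $\rho_i$ to its elements with one new color.

Every labeled spanning tree yields a cover in each copy, and some tree uses at most $rqk+q$ colors. An $\alpha$-approximation with $\alpha\le r$ therefore yields, in the best copy, a cover of size at most $\alpha(k+1/r)\le(\alpha+1)k$. $\square$

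## 5 Conclusion

Unless **NP** $\subseteq$ **BPP**, the best saving over $\ln r$ that a randomized polynomial-time algorithm can achieve for $MinLST_r$ lies between $\Omega(\ln\ln\ln r)$ and $O(\ln\ln r)$. Determining its order is the main remaining question. Our constants are not optimized, and the result gives no improvement for small $r$. The proof does not cover weighted colors or infinite fields. It would also be interesting to know whether an unbounded saving is possible for all integer polymatroids, where the intersections used in Lemma 2.4 need not exist.
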